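# Dimension-Free Lipschitz Indexation of Convex Uncertainty Sets and Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns families of linear inequality systems whose closed convex uncertainty sets depend, in a Hausdorff–Lipschitz way, on a parameter in an arbitrary metric space $\Theta$. We ask when every such family can be written over one index set, with coefficients whose Lipschitz constant depends neither on the number of variables nor on the norm. We prove that this is possible if and only if the finite subsets of $\Theta$ admit random trees of uniformly bounded expected stretch. Averaging iterated projections along such trees is then optimal up to a fixed power. The same condition characterizes the metric spaces on which every Lipschitz multifunction with nonempty closed convex values in a reflexive Banach space has a Lipschitz selection. The main step bounds the optimal expected stretch of any finite metric space by a universal multiple of the seventh power of the projection constant of its space of Lipschitz functions.

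## 1 Introduction

Let $(\Theta,d)$ be a metric space with at least two points. We study families of uncertain systems

$$\left\{a'x\le b,\ \binom ab\in U_p\right\},\qquad p\in\Theta, \tag{1}$$

in the variable $x\in\mathbb R^n$, where the sets $U_p\subset\mathbb R^{n+1}$ are nonempty, closed and convex, and

$$d_H(U_p,U_q)\le d(p,q)\quad\text{for all }p,q\in\Theta. \tag{2}$$

Convexity costs nothing as far as feasibility is concerned, since taking closed convex hulls preserves feasible sets and does not increase the Hausdorff distance $d_H$.

Most of the stability theory of linear systems assumes a fixed index set. We therefore look for a set $T$ and functions $\sigma_p:T\to\mathbb R^{n+1}$ such that

$$\operatorname{rge}\sigma_p=U_p\quad\text{and}\quad d_\infty(\sigma_p,\sigma_q)\le L\,d(p,q)\quad\text{for all }p,q\in\Theta. \tag{3}$$

Such an *$L$-Lipschitz indexation* turns (1) into an ordinary semi-infinite system with Lipschitz coefficients. The *indexation constant* $\iota(\Theta)\in[1,\infty]$ is the infimum of those $L$ for which (3) can be achieved for every $n$, every norm on $\mathbb R^n$ and every family satisfying (2).

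Two sets can be indexed without loss, as Chan and Mar [7] showed. Cánovas, Henrion, López and Parra [6] composed metric projections so as to preserve all distances to one nominal set, and used this to transfer calmness constants. Beer, Cánovas, López and Parra [5] treated the Aubin property by letting the indexation depend on the pair of perturbed sets. Constructions based on the Steiner point do index all compact convex sets at once [3, Chap. 9], but with a constant that grows with $n$, and this growth is unavoidable [21]. The selection theorem of Fefferman and Shvartsman [11] allows arbitrary domains, again with constants depending on the dimension of the values. So the question is over which parameter spaces the dimension plays no role.

The answer involves the stochastic tree distortion $\tau(\Theta)$, a notion originating in [2, 4] and recalled in Sect. 2.2. We prove that, with a universal $c>0$,

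$$c\,\tau(\Theta)^{1/7}\le\iota(\Theta)\le\tau(\Theta)\qquad\text{for every metric space }\Theta. \tag{4}$$

This yields a Lipschitz counterpart, for reflexive targets, of Michael's characterization of paracompactness by continuous selections [19].

The upper bound in (4) is elementary. It combines the composed projections of [6] with averaging over trees, a device used for transportation distances by Charikar [8]. The lower bound requires building trees from purely linear data, namely signed flows. It is known that random trees give transportation cost spaces (Lipschitz-free spaces) an $L_1$ structure; see [8, 9, 13], and [1] for recent work on stochastic embeddings. Dilworth, Kutzarova and Ostrovskii [9] asked for a metric description of the finite spaces whose free space is close to $\ell_1$. Theorem 6.1 shows that bounded expected stretch is necessary for this, and that it is equivalent to the free space being uniformly complemented in an $\ell_1$ space. To our knowledge, no such converse was available.

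The paper is organized as follows. Section 3 presents the indexation strategy and a family that tests all strategies. Sections 4 and 5 contain the main work. The first constructs, from flows, a random tree whose paths have small diameter, and the second converts small diameter into small length. Section 6 collects the conclusions.

## 2 Preliminaries

The letter $C$ denotes universal constants whose value may change from line to line. We write $[\alpha]_+=\max\{\alpha,0\}$.

### 2.1 Distances Between Systems

As in [6], $\mathbb R^n$ carries an arbitrary norm, and coefficient vectors are measured by $\max\{\|a\|_*,|b|\}$. The distances $d_H$ and $d_\infty(\sigma_1,\sigma_2)=\sup_{t\in T}\|\sigma_1(t)-\sigma_2(t)\|$ refer to this norm and may be infinite. Taking $b=0$, every finite-dimensional normed space occurs as a space of coefficients.

We need the following extension theorem. Its sharp constant was recently found in [17].

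**Theorem 2.1** (Przesławski and Yost [22, Theorem 7]) *A $K$-Lipschitz map from a subset of a metric space into the nonempty bounded closed convex subsets of a Banach space, endowed with $d_H$, has an $8K$-Lipschitz extension to the whole metric space.*

### 2.2 Random Trees and Flows

Let $M$ be a finite metric space with at least two points, and let $\mathsf G$ be a tree with vertex set $M$. We write $\operatorname{len}_{\mathsf G}(p,q)$ for the sum of $d(u,v)$ over the edges $\{u,v\}$ of the path from $p$ to $q$. We write $\operatorname{diam}_{\mathsf G}(p,q)$ for the $d$-diameter of the vertex set of that path.

The *stretch* $\operatorname{str}(M)$ is the least $K$ for which some random tree $\mathsf G$ on $M$ satisfies

$$\mathbb E\operatorname{len}_{\mathsf G}(p,q)\le K\,d(p,q)\quad\text{for all }p,q\in M.$$

We put $\tau(\Theta):=\sup\operatorname{str}(M)$, over finite $M\subset\Theta$. Auxiliary vertices can be removed at a bounded cost.

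**Theorem 2.2** (Gupta [14]) *If $M$ is a set of vertices of a finite weighted tree with path metric $d_1$, there is a weighted tree with vertex set $M$ whose path metric $d_2$ satisfies $d_1\le d_2\le8d_1$ on $M$.*

A *flow* is an antisymmetric function $f:M\times M\to\mathbb R$. Its norm is

$$\|f\|:=\sum_{\{u,v\}}|f(u,v)|\,d(u,v),$$

where the sum runs over unordered pairs. It is a *unit flow from $p$ to $q$* if

$$\sum_{\{u,v\}}f(u,v)\,(\varphi(v)-\varphi(u))=\varphi(q)-\varphi(p)\quad\text{for all }\varphi:M\to\mathbb R. \tag{5}$$

Choosing $\varphi=d(p,\cdot)$ shows that then $\|f\|\ge d(p,q)$.

A *flow system with constant $L$* is a family of flows $(f_p)_{p\in M}$ such that each $f_{pq}:=f_q-f_p$ is a unit flow from $p$ to $q$ with $\|f_{pq}\|\le L\,d(p,q)$. Let $\lambda(M)\ge1$ be the least such $L$.

*Remark 2.1* The number $\lambda(M)$ is the projection constant of the space of Lipschitz functions on $M$ modulo constants. Indeed, difference quotients embed that space isometrically into $\ell_\infty^N$, where $N=\binom{|M|}2$, and this embedding is the adjoint of the divergence operator on flows. Flow systems, up to addition of a fixed flow, are the linear right inverses of the divergence. Their adjoints give the projections onto the embedded space, with the same norms.

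## 3 Indexation via Random Trees

### 3.1 The Averaged Projection Strategy

**Proposition 3.1** *Assume $\tau(\Theta)<\infty$, and let $(U_p)_{p\in\Theta}$ be nonempty closed convex subsets of a reflexive Banach space satisfying (2). For each $p_0\in\Theta$ and $z_0\in U_{p_0}$ there is a $\tau(\Theta)$-Lipschitz selection $p\mapsto z_p\in U_p$ with $z_{p_0}=z_0$. Consequently, $\iota(\Theta)\le\tau(\Theta)$.*

*Proof* Let $M\ni p_0$ be finite, and root a tree $\mathsf G$ on $M$ at $p_0$. Put $z^{\mathsf G}_{p_0}=z_0$. If $q$ is a child of $p$, let $z_q^{\mathsf G}$ be a nearest point of $U_q$ to $z_p^{\mathsf G}$. By (2),

$$\|z_p^{\mathsf G}-z_q^{\mathsf G}\|\le\operatorname{len}_{\mathsf G}(p,q)\quad\text{for all }p,q\in M.$$

For an optimal random tree, $z_p:=\mathbb Ez_p^{\mathsf G}$ belongs to $U_p$ by convexity, and gives the required selection on $M$.

The sets $\{z\in U_p:\|z-z_0\|\le\tau(\Theta)d(p,p_0)\}$ are weakly compact, and each Lipschitz inequality defines a closed subset of their product. We have just verified the finite intersection property, so a selection exists on $\Theta$.

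Finally, take $T=\{(p_0,z_0):z_0\in U_{p_0}\}$, and let $\sigma_p(p_0,z_0)$ be the value at $p$ of the corresponding selection. Then (3) holds with $L=\tau(\Theta)$. □

### 3.2 A Test Family

**Proposition 3.2** *For each finite $M\subset\Theta$ with at least two points, there is a family of nonempty compact convex subsets of some $\ell_1^N$ which satisfies (2) on $\Theta$ and whose selections all have Lipschitz constant at least $\lambda(M)/24$. In particular, $\lambda(M)\le24\,\iota(\Theta)$.*

*Proof* The space of flows on $M$ is isometric to $\ell_1^N$. Fix $p_0\in M$ and put $\Delta=\operatorname{diam}M$. For $p\in M$, let $W_p$ consist of the unit flows from $p_0$ to $p$ of norm at most $3\Delta$.

Let $f\in W_p$ and $\delta=d(p,q)$. Let $g$ be $f$ plus the unit flow along the single edge from $p$ to $q$. Let $h$ be the unit flow along the single edge from $p_0$ to $q$ (zero if $q=p_0$). With $t=\delta/(2\Delta+\delta)$, the flow $(1-t)g+th$ belongs to $W_q$, and its distance from $f$ is at most $\delta+t(4\Delta+\delta)\le3\delta$.

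Thus $p\mapsto W_p$ is $3$-Lipschitz. Extend it to $\Theta$ by Theorem 2.1 and put $U_p=W_p/24$. An $L$-Lipschitz selection, restricted to $M$ and multiplied by $24$, is a flow system with constant $24L$. For the last assertion, note that fixing an index in (3) gives a selection. □

## 4 From Flows to Paths of Small Diameter

Throughout this section, $M$ is finite and carries a flow system with constant $L$.

**Theorem 4.1** *There is a random tree $\mathsf G$ on $M$ such that $\mathbb E\operatorname{diam}_{\mathsf G}(p,q)\le CL^7d(p,q)$ for all $p,q\in M$.*

We split $M$ repeatedly, each time joining the two parts by an edge. Ordinary random partitions charge a pair $p,q$ about $d(p,q)$ at every scale, and these charges do not have a bounded sum. We split instead according to the flow through an edge, and join the parts near that edge. Each portion of $f_{pq}$ is then charged essentially at one scale, given by its distance from $p$.

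### 4.1 Random Splitting

The following operation uses random thresholds in the manner of Kleinberg and Tardos [16]. Let $\Psi$ be a finite family of real functions on $M$, each with an associated point of $M$ called its *anchor*. Write

$$|\Psi|(p)=\sum_{\psi\in\Psi}|\psi(p)|,\qquad|\Psi|(p,q)=\sum_{\psi\in\Psi}|\psi(p)-\psi(q)|.$$

Take a Poisson process on $\Psi\times\mathbb R\times[0,1]$ whose intensity is counting measure times Lebesgue measure. Its points $(\psi,\xi,t)$ are called *cuts*. A cut *catches* $p$ if $\xi$ lies strictly between $0$ and $\psi(p)$. Almost surely only finitely many cuts catch a point of $M$. Moreover:

- the number of cuts catching $p$ is Poisson with mean $|\Psi|(p)$;
- the expected number of cuts belonging to $\psi$ that catch exactly one of $p,q$ is $|\psi(p)-\psi(q)|$.

To *apply $\Psi$ to a set*, go through the cuts in increasing order of $t$. Each cut detaches from the remaining set $R$ the subset $R'$ that it catches. If $R'$ and $R\setminus R'$ are both nonempty, choose in each a point nearest to the anchor, and draw an edge between these two points. All ties are resolved by a fixed ordering of $M$.

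### 4.2 The Construction

Let $A\subset M$ have at least two points. Its *scale* is the number $D\in2^{\mathbb Z}$ with $D/2<\operatorname{diam}A\le D$. A *round* on $A$ consists of stages $0,1,2,\dots$, each using fresh randomness.

**Stage 0.** Let $o_0$ be the first point of $A$. For every ordered pair $(u,v)$ of distinct points of $M$ with $d(v,o_0)\le2D$, take the function

$$p\mapsto\frac{f_{o_0p}(u,v)\min\{d(u,v),D\}}{LD},$$

with anchor $v$. This family $\Psi_0$ satisfies

$$|\Psi_0|(p)\le2,\qquad|\Psi_0|(p,q)\le2d(p,q)/D\qquad(p,q\in A). \tag{6}$$

Apply it to $A$. The *center* of a detached set is the anchor of the cut that detached it. The center of the remaining set is $o_0$.

**Stages $i\ge1$.** These are run separately on each set $S$ produced by stage 0. Let $o$ be its center, which is within $3D$ of every point of $A$. Put

$$w_i=2^{-i-2}D,\qquad r_i=(1-2^{-i})D/4,\qquad\varphi_i(p)=\min\{1,[d(o,p)-r_{i-1}]_+/w_i\}.$$

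An *arc* of stage $i$ is an ordered pair $(u,v)$ in $M$ with $\varphi_i(u)<\varphi_i(v)$. Thus $d(o,u)<r_i$ and $d(o,v)>r_{i-1}$. For each arc define

$$\psi_{uv}(p)=5f_{op}(u,v)\,(\varphi_i(v)-\varphi_i(u)).$$

By (5), and since $\varphi_i$ is $w_i^{-1}$-Lipschitz, for all $p,q\in M$ we have

$$\sum_{\rm arcs}\psi_{uv}(p)=5\varphi_i(p),\qquad\sum_{\rm arcs}|\psi_{uv}(p)-\psi_{uv}(q)|\le20\cdot2^iL\,\frac{d(p,q)}D. \tag{7}$$

Let $V_i$ consist of all points *of $M$* not caught by any cut of stages $1,\dots,i-1$ of this run. In particular, $V_1=M$. The family $\Psi_i$ consists of the functions $\psi_{uv}$ with $v\in V_i$, each anchored at $u$, together with the single function

$$\psi_*:=\sum_{\text{arcs with }v\notin V_i}\psi_{uv},$$

anchored at $o$. Stage $i$ applies $\Psi_i$ to the remaining set $S\cap V_i$. Sets detached at a stage $i\ge1$ are not touched again in this round.

By (7), $|\Psi_i|(v)\ge5\varphi_i(v)$. Hence, with $\beta:=e^{-5}$,

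$$\text{if }d(o,v)\ge r_l,\text{ then }v\text{ escapes each of the stages }1,\dots,l\text{ with conditional probability at most }\beta. \tag{8}$$

Almost surely, therefore, the part of $S$ remaining after all stages lies within $D/4$ of $o$, and has diameter at most $D/2$.

The round partitions $A$ into detached and remaining sets. We run a new round on every part with at least two points, and continue in this way.

### 4.3 Estimates for One Round

Two points are *separated* when a cut first places them in different parts.

**Lemma 4.1** *There is a universal $C_1\ge1$ with the following properties.*

*(i) Suppose that $p,q$ have not been separated by some stopping time in stage $k\ge0$. The conditional probability that they are separated later in that round is at most $C_12^kL\,d(p,q)/D$.*

*(ii) Given stage 0, a point $p$ of a set with center $o$ is caught in some stage $i\ge1$ with probability at most $C_1L\,d(o,p)/D$.*

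*Proof* By (6), the rest of stage 0 contributes at most $2d(p,q)/D$. If $k=0$, we then condition on that whole stage. For $i\ge\max\{k,1\}$, the probability of separation in stage $i$ is at most the conditional expectation of $\mathbf 1_{\{p,q\in V_i\}}|\Psi_i|(p,q)$. We claim that this is at most

$$40\cdot2^i\beta^{i-k-1}L\,d(p,q)/D. \tag{9}$$

If $\varphi_i(p)>0$ or $\varphi_i(q)>0$, then (8) bounds the conditional probability of $p,q\in V_i$ by $\beta^{i-k-1}$, and (7) gives the claim.

Otherwise, by (7), $\psi_*=-\sum_{v\in V_i}\psi_{uv}$ at both $p$ and $q$. Hence

$$|\Psi_i|(p,q)\le2\sum_{\text{arcs with }v\in V_i}|\psi_{uv}(p)-\psi_{uv}(q)|.$$

For every arc, the event $v\in V_i$ has conditional probability at most $\beta^{i-k-1}$. The claim again follows from (7).

Summing (9) over $i$ proves (i). The bound (9) holds for any two points of $M$. Applying it with $q=o$, which is never caught in stages $i\ge1$, proves (ii). □

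**Lemma 4.2** *For each $p\in A$, the part containing $p$ after the round has diameter at most $D/2$ with probability at least $1/(CL^2)$.*

*Proof* Put $\varepsilon=1/(2C_1L)$. By Lemma 4.1(ii), it suffices to show that the center assigned to $p$ is within $\varepsilon D$ of $p$ with probability at least $e^{-2}\varepsilon/L$.

If $d(p,o_0)\le\varepsilon D$, this holds because $p$ escapes stage 0 with probability at least $e^{-2}$.

Otherwise apply (5) to $f_{o_0p}$ and $\varphi=[\varepsilon D-d(p,\cdot)]_+$. Only pairs with an endpoint within $\varepsilon D$ of $p$ contribute, and $|\varphi(v)-\varphi(u)|\le\min\{d(u,v),D\}$. So the sum of $|\psi(p)|$ over the members of $\Psi_0$ anchored within $\varepsilon D$ of $p$ is at least $\varepsilon/L$. By (6), with probability at least $e^{-2}\varepsilon/L$, exactly one cut catches $p$ and it belongs to one of these functions. □

It follows that the construction almost surely reaches singletons after finitely many rounds. The edges drawn form a tree $\mathsf G$, and every set occurring in the construction spans a subtree of $\mathsf G$.

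Now fix distinct points $p,q$. Suppose they are separated at stage $k$ of a round of scale $D$, by a cut with anchor $z$. Define

$$s=\min\{D,\max\{d(p,z),d(q,z)\}\},\qquad Z=2^{k/2}\sqrt{Ds}.$$

For $e=\{u,v\}$, put $\rho_e=\max\{d(p,u),d(p,v),d(p,q)\}$, and let

$$\kappa_D=\sum_{e=\{u,v\}}|f_{pq}(u,v)|\,d(u,v)\min\left\{\sqrt{\rho_e/D},\,D/\rho_e\right\}.$$

Summing two geometric series gives

$$\sum_{D\in2^{\mathbb Z}}\kappa_D\le6\|f_{pq}\|\le6L\,d(p,q). \tag{10}$$

**Lemma 4.3** *For a round of scale $D$ on a set containing $p,q$,*

$$\mathbb E\left[Z\,\mathbf 1_{\{p,q\text{ are separated in this round}\}}\right]\le C\sqrt L\,\kappa_D.$$

*Proof* Put

$$c_e=|f_{pq}(u,v)|\min\{1,d(u,v)/D\},\qquad h_e=\min\{1,\sqrt{\rho_e/D}\}.$$

Every pair $e$ used in the round has an endpoint within $4D$ of $p$. For such pairs $\rho_e\le5\max\{D,d(u,v)\}$, and hence $\min\{D,d(u,v)\}\le5d(u,v)D/\rho_e$. Summing over them,

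$$D\sum_ec_eh_e\le5\kappa_D. \tag{11}$$

A cut anchored at an endpoint of $e$ has $\sqrt{Ds}\le2Dh_e$.

We bound $Z$ by adding the values it would take over all cuts that catch exactly one of $p,q$. Stage 0 contributes at most $2\sum_e(c_e/L)\,2Dh_e\le C\kappa_D$.

Condition on stage 0. We may assume that $p,q$ are still together, with center $o$. At stage $i$ we have $|\psi_{uv}(p)-\psi_{uv}(q)|\le20\cdot2^ic_e$, and $\mathbb P(v\in V_i)\le\beta^{i-1}$ by (8). So the individual arc functions contribute at most $C2^{3i/2}\beta^i\kappa_D$.

The function $\psi_*$ vanishes for $i=1$. For $i\ge2$ it contributes at most

$$2^{i/2}D\,\mathbb E\left[\mathbf 1_{\{p,q\in V_i\}}|\psi_*(p)-\psi_*(q)|\right]. \tag{12}$$

We distinguish two cases.

*Case 1: $d(o,p)\le r_{i-2}$ and $d(o,q)\le r_{i-2}$.* Then $\psi_*=-\sum_{v\in V_i}\psi_{uv}$ at both points. Every arc has $d(p,v)\ge w_{i-1}$, so $1\le2^{(i+1)/2}h_e$. By (8) and (11), the quantity (12) is at most

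$$2^{i/2}D\,\beta^{i-1}\,20\cdot2^i\,2^{(i+1)/2}\sum_ec_eh_e\le C4^i\beta^i\kappa_D.$$

*Case 2: one of the two distances exceeds $r_{i-2}$.* Then $\mathbb P(p,q\in V_i)\le\beta^{i-2}$. If $p\in V_i$ and $v\notin V_i$, some cut of stages $1,\dots,i-1$ catches $v$ but not $p$. By (7), applied to $p,v$, this has probability at most

$$\min\{1,\,20\cdot2^iL\rho_e/D\}\le20\cdot2^iLh_e^2.$$

The geometric mean of these two bounds gives

$$\mathbb P(p,q\in V_i,\ v\notin V_i)\le C\sqrt L\,(2\beta)^{i/2}h_e.$$

By the definition of $\psi_*$ and (11), the quantity (12) is at most $C\sqrt L\,4^i\beta^{i/2}\kappa_D$.

Since $4\sqrt\beta<1$, all these contributions are summable in $i$. □

### 4.4 Proof of Theorem 4.1

Let $\Phi$ be the maximum of $\mathbb E\operatorname{diam}_{\mathsf G}(p,q)/d(p,q)$ over all starting sets $A\subset M$ and all distinct $p,q\in A$. It is finite because $M$ is finite.

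Fix $A,p,q$. By Lemma 4.2, for each $D$ the expected number of rounds of scale $D$ on sets containing $p$ is at most $CL^2$. Lemma 4.3 and (10) yield

$$\mathbb EZ\le CL^{7/2}d(p,q). \tag{13}$$

Let $\mathcal H$ be the history up to and including the cut that separates $p,q$. Let $\{p',q'\}$ be the edge drawn at that cut, with $p'$ in the part of $p$. The tree path from $p$ to $q$ stays in the set on which the round is run, and it uses this edge. Thus

$$\operatorname{diam}_{\mathsf G}(p,q)\le\min\{D,\ \operatorname{diam}_{\mathsf G}(p,p')+d(p',q')+\operatorname{diam}_{\mathsf G}(q',q)\}.$$

If $s<D$, the choice of nearest points shows that $d(p,p')$, $d(p',q')$ and $d(q',q)$ are all at most $2s$.

If $p,p'$ are separated during the rest of the current round, their path has diameter at most $D$. Otherwise they coincide or enter a fresh round together. Lemma 4.1(i) therefore gives

$$\mathbb E[\operatorname{diam}_{\mathsf G}(p,p')\mid\mathcal H]\le(C_12^kL+\Phi)\,d(p,p'),$$

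and likewise for $q',q$. Consequently,

$$\mathbb E[\operatorname{diam}_{\mathsf G}(p,q)\mid\mathcal H]\le\min\{D,\ C2^k(L+\Phi)s\}\le C\sqrt{L+\Phi}\;Z.$$

This also holds, trivially, when $s=D$. Taking expectations, using (13) and maximizing, we obtain $\Phi\le CL^{7/2}\sqrt{L+\Phi}$. Since $L\ge1$, it follows that $\Phi\le CL^7$. □

## 5 From Small Diameter to Small Length

A path of small diameter may be very long. The next theorem repairs this for every tree. Related results are the stochastic embedding of outerplanar graphs [15] and the description of the free spaces of quasiconformal trees [12].

**Theorem 5.1** *For every tree $\mathsf G$ on a finite metric space $M$, there is a random tree $\mathsf H$ on $M$ such that $\mathbb E\operatorname{len}_{\mathsf H}(p,q)\le C\operatorname{diam}_{\mathsf G}(p,q)$ for all $p,q\in M$.*

### 5.1 Random Shortcuts

Rescale so that nonzero distances are at least $1$, and embed $M$ isometrically in a normed space. Replace each edge of $\mathsf G$ by an interval of the same length, mapped onto the corresponding segment. This gives a metric tree $\Gamma$ and a $1$-Lipschitz map $\gamma$ from $\Gamma$ into the normed space. Root $\Gamma$ at a point of $M$.

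We describe the construction along a path from the root to a leaf, parametrized by arclength. Each definition at a point depends only on the part of the path up to that point, so the definitions agree on all of $\Gamma$.

**Marks.** The root is a $j$-mark for every $j\ge0$. After a $0$-mark $m$, the next one is the first $t$ with $\|\gamma(t)-\gamma(m)\|=1$. After a $j$-mark $m$, with $j\ge1$, the next one is the first $(j-1)$-mark $t$ with $\|\gamma(t)-\gamma(m)\|\ge2^j$.

The $j$-marks divide the path into closed intervals, called *$j$-blocks*. By induction, the image of a $j$-block lies within $2^{j+1}$ of the image of its first point. Hence:

- the image of a $j$-block has diameter at most $2^{j+2}$;
- an interval whose image has diameter less than $2^j$ contains at most one $j$-mark.

Let $m_j(t)$ be the last $j$-mark not after $t$, and put $m_{-1}(t)=t$.

**Measures.** Let $\mu_{-1}$ be arclength. Obtain $\mu_j$ from $\mu_{j-1}$ by keeping, in each $j$-block, only the first $10\cdot2^j$ units of mass, or all of it if there is less. This is a one-sided version of the truncation in Frostman's lemma. Put $\nu_j=\mu_{j-1}-\mu_j$, which vanishes for large $j$.

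**Jumps.** The *jump points of level $j$* form a Poisson process on $\Gamma$ with intensity $2^{-j}\nu_j$, independently for different $j$. Almost surely there are finitely many jump points, all distinct, and none is a mark or a vertex.

The *target* of a jump point $t$ of level $j$ is the later of $m_j(t)$ and the last preceding jump point of level greater than $j$, if there is one. Disconnect $t$ from the arc just before it, and join it to its target $t'$ by an edge of length $\|\gamma(t)-\gamma(t')\|$.

Doing this at every jump point gives a weighted tree $\Gamma'$ whose path metric dominates $d$ on $M$. The route to the root in $\Gamma'$ runs backwards along $\Gamma$, and moves to the target whenever it meets a jump point.

For $a\le b$, let $\ell_j(a,b)$ be the length of the route from $b$ to $a$ when only the jump points in $(a,b]$ of level at most $j$ are retained, and targets before $a$ are replaced by $a$. It depends only on those jump points.

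**Lemma 5.1** *For all $j\ge-1$ and $a\le b$, we have $\mathbb E\ell_j(a,b)\le\mu_j([m_j(a),b])$.*

*Proof* For $j=-1$ there is equality. Assume the assertion for $j-1$. The route defining $\ell_j$ visits every $j$-mark in $[a,b]$. By additivity, we may thus suppose that $[a,b]$ lies in the $j$-block starting at $m=m_j(a)$.

If $\mu_{j-1}([m,b])\le10\cdot2^j$, then $\mu_j=\mu_{j-1}$ on $[m,b]$ and there are no jump points of level $j$ there. The induction hypothesis gives the result.

Otherwise $\mu_j([m,b])=10\cdot2^j$. Put $\eta=\nu_j([a,b])$ and $\pi=1-\exp(-2^{-j}\eta)$, and condition on the jump points of level $j$.

If there is none in $(a,b]$, the conditional expectation of $\ell_j(a,b)$ is at most

$$\mu_{j-1}([m_{j-1}(a),b])\le10\cdot2^j+\eta.$$

This inequality is clear if $\nu_j([m,a])=0$. If $\nu_j([m,a])>0$, it follows from $\mu_{j-1}([a,b])=\eta$ and $\mu_{j-1}([m_{j-1}(a),a])\le5\cdot2^j$.

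If there is one, let $t$ be the last. Then $\ell_j(a,b)\le2^{j+2}+\ell_{j-1}(t,b)$, and $\mu_{j-1}=\nu_j$ on $[t,b]$. The conditional expectation is therefore at most

$$4\cdot2^j+5\cdot2^j+\nu_j([t,b]).$$

Let $W=\eta$ in the first case and $W=\nu_j([t,b])$ in the second. Then $W$ is the minimum of $\eta$ and an exponential variable of mean $2^j$, so $\mathbb EW=2^j\pi$. Altogether,

$$\mathbb E\ell_j(a,b)\le\big(10(1-\pi)+9\pi+\pi\big)2^j=10\cdot2^j.\qquad\square$$

### 5.2 Proof of Theorem 5.1

First let $a<b$ be points of $M$ on one path from the root. Put $\delta=\operatorname{diam}\gamma([a,b])=\operatorname{diam}_{\mathsf G}(a,b)\ge1$, and choose $k$ with $\delta<2^k\le2\delta$. For every $j\ge k$, the interval $[m_j(a),b]$ is covered by two $j$-blocks.

Let $J$ be the maximum of $k$ and the levels of the jump points in $(a,b]$. Then

$$\mathbb E2^J\le2^k+\sum_{j>k}\nu_j([a,b])\le2^k+\mu_k([a,b])\le21\cdot2^k. \tag{14}$$

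On the event $J=j$, let $z$ be the later of $m_j(a)$ and the last jump point of level greater than $j$ preceding $a$, if any. All jump points in $(z,b]$ have level at most $j$, and none has a target before $z$. So the routes from $a$ and $b$ both visit $z$, and

$$d_{\Gamma'}(a,b)\le\ell_j(z,a)+\ell_j(z,b).$$

Condition on all jump points of level greater than $j$, which fixes $z$. If $j=k$, this also determines the event $J=j$, and Lemma 5.1 bounds the conditional expectation by $30\cdot2^j$.

If $j>k$, condition also on the last jump point $t$ of level $j$ in $(a,b]$. The lower levels, and level $j$ before $t$, retain their Poisson laws. We now apply Lemma 5.1 to each portion of the two routes.

- The term $\ell_j(z,a)$ has expectation at most $10\cdot2^j$.
- The route from $b$ to $t$ has length $\ell_{j-1}(t,b)$, with expectation at most $20\cdot2^{j-1}$.
- The jump from $t$ has length at most $4\cdot2^j$.
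- That jump ends at $z$ or at the unique $j$-mark $m\in(a,t]$. In the second case the remaining length $\ell_j(z,m)$ has expectation at most $10\cdot2^j$.

The total is at most $34\cdot2^j$. By (14), $\mathbb Ed_{\Gamma'}(a,b)\le C\delta$.

For arbitrary $p,q\in M$, pass through their last common ancestor in $\mathsf G$ to obtain $\mathbb Ed_{\Gamma'}(p,q)\le C\operatorname{diam}_{\mathsf G}(p,q)$. Finally, apply Theorem 2.2 to $\Gamma'$. Each edge $\{u,v\}$ of the resulting tree $\mathsf H$ has weight at least $d(u,v)$, so $\operatorname{len}_{\mathsf H}\le8d_{\Gamma'}$ on $M$. There are finitely many trees on $M$, so $\mathsf H$ can be chosen measurably. □

## 6 Parameter Spaces Admitting Dimension-Free Indexations

**Theorem 6.1** *Every finite metric space $M$ with at least two points satisfies*

$$\lambda(M)\le\operatorname{str}(M)\le C\lambda(M)^7.$$

*Proof* For the first inequality, let $f_p$ be the expected unit flow along the path from a fixed point to $p$ in an optimal random tree. For the second, take the random tree of Theorem 4.1 with $L=\lambda(M)$, and apply Theorem 5.1 to each of its values. □

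**Theorem 6.2** *There is a universal $c>0$ such that every metric space $\Theta$ with at least two points satisfies*

$$c\,\tau(\Theta)^{1/7}\le\iota(\Theta)\le\tau(\Theta).$$

*In particular, the families of nonempty closed convex uncertainty sets satisfying (2) admit Lipschitz indexations with one constant, for all dimensions and all norms, if and only if $\tau(\Theta)<\infty$.*

*Proof* The upper bound is Proposition 3.1. Proposition 3.2 and Theorem 6.1 give $\operatorname{str}(M)\le C\iota(\Theta)^7$ for every finite $M\subset\Theta$, which is the lower bound. □

**Corollary 6.1** *For such a space $\Theta$, the following conditions are equivalent:*

*(i) $\tau(\Theta)<\infty$;*

*(ii) every Hausdorff–Lipschitz map from $\Theta$ into the nonempty closed convex subsets of a reflexive Banach space has a Lipschitz selection.*

*Proof* $(i)\Rightarrow(ii)$ follows from Proposition 3.1 after rescaling.

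Suppose that $\tau(\Theta)=\infty$. By Theorem 6.1 and Proposition 3.2, for each $k\ge1$ there is a family $(U^k_p)$ satisfying (2), in a finite-dimensional space $X_k$, with no $4^k$-Lipschitz selection. Translate so that $0\in U^k_{p_0}$ for a fixed $p_0$. In the reflexive space $X=(\bigoplus_kX_k)_{\ell_2}$, put

$$U_p=\{(z_k)\in X:\ 2^kz_k\in U^k_p\text{ for all }k\}.$$

These sets are closed and convex. Coordinatewise projection shows that they are nonempty and satisfy (2). A $K$-Lipschitz selection would give a $2^kK$-Lipschitz selection of each $(U^k_p)$, which is impossible for large $k$. □

*Remark 6.1* (i) The test family lies in an $\ell_1$ coefficient space. So the lower bound of Theorem 6.2 already holds when the variables carry the supremum norm. We make no claim of necessity when only Euclidean norms are allowed.

(ii) Section 3 also shows that the largest value of $\iota(\Theta)$ over spaces of $m$ points has order $\log m$. The upper bound follows from [10] and Theorem 2.2. For the lower bound, a flow system embeds $M$ into $\ell_1$ with distortion at most its constant, and expanders require distortion of order $\log m$ [18].

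(iii) Known examples now translate into statements about indexations. The constant $\tau(\Theta)$ is finite for trees and outerplanar graphs [15], and for snowflakes of compact doubling spaces and finitely generated hyperbolic groups [13]. It is infinite for a planar square, as follows from [20].

(iv) The exponent $7$ is what the proof gives. We do not know whether $\operatorname{str}(M)\le C\lambda(M)$ always holds.
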